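\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The value of a fixed duration pursuit game]{On the sharp condition for the value formula\\ in a fixed duration pursuit differential game\\ with geometric and integral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{differential game; many pursuers; mixed constraints; optimal strategy; value of the game}

\begin{abstract}
We study a simple motion game of fixed duration $\theta$ in $\ell_2$. Each of finitely or countably many pursuers has an integral or a geometric constraint, and the evader's control is bounded by $\sigma$ in $L_q$, $2\le q\le\infty$. The payoff is the final distance from the evader to the set of pursuers. Let $\gamma$ be the amount by which the pursuers' attainability domains must be enlarged to cover that of the evader. Assuming that the evader does not start in the interior of the closed convex hull of the pursuers, we prove that the value is $\gamma$ whenever $\gamma\ge\kappa(\rho)$ for the speed $\rho$ of every geometric pursuer. The threshold $\kappa$ is explicit and cannot be lowered for any $q,\theta,\sigma,\rho$. It equals $\min\{\rho\theta,\sigma^2/(4\rho)\}$ for $q=2$ and $\rho\theta(\sigma^2-\rho^2)_+/(\sigma^2+\rho^2)$ for $q=\infty$. For finitely many pursuers, all geometric and of one speed $\rho$, the value is always $\max\{\gamma,\kappa(\rho)\}$. These results correct and extend a theorem of Salimi, Ibragimov, Siegmund and Sharifi.
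\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

A basic task in the theory of pursuit games is to compute the value and to describe strategies that attain it. The foundations are due to Isaacs \cite{isa}, Krasovskii and Subbotin \cite{kra} and Petrosyan \cite{pet}, among others. With several pursuers the distance to the nearest one is a nonconvex payoff, and explicit solutions are rare. For two pursuers, Pashkov and Terekhov \cite{pas} found the value of a fixed duration game of this kind at all positions.

For larger teams there is a natural candidate for the value. It is the number $\gamma$ that the evader secures by running straight to the point farthest from the pursuers' attainability domains. Ibragimov \cite{ibr1} studied it for countably many pursuers in $\ell_2$ with geometric constraints. He used a half-space condition on the initial positions, Assumption (A) below. Pursuers with integral constraints were treated by Ibragimov \cite{ibr2}, by Ibragimov, Abd Rasid, Kuchkarov and Ismail \cite{ibr3}, and by Salimi and Ferrara \cite{sf}. The last two papers need no relation between the players' resources.

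Salimi, Ibragimov, Siegmund and Sharifi \cite{sal} considered both kinds of pursuers against an evader with an integral constraint. Their Theorem 4.1 asserts that the value is $\gamma$ if (A) holds and
\begin{equation}\label{old}
\sigma\theta\le\rho_j\theta+\gamma\qquad\text{for every geometric pursuer }P_j .
\end{equation}
This assertion is false (Example \ref{ex1}). The control in their Lemma 3.2 satisfies $\|u\|^2=\|v\|^2+\rho^2-\sigma^2$, so it breaks the speed limit when the evader spends its energy in a burst. The journal version \cite{sal2} treats an evader with a geometric constraint instead, and our counterexample does not concern it. For such an evader, \eqref{old} is the condition needed by the method of fictitious pursuers. Recently Adamu, Badakaya and Salimi \cite[Theorem 5.1]{ada} stated that the value is $\gamma$ for geometric pursuers and an integral evader, with no condition on the speeds. Their pursuit control contains the integral of the evader's control over the whole game. Example \ref{ex1} shows that the formula fails when the pursuers do not know the future.

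In this paper we find the condition that should replace \eqref{old}, for every evader whose control is bounded in $L_q$ with $2\le q\le\infty$. It reads $\gamma\ge\kappa(\rho_j)$, where
\begin{equation}\label{two}
\kappa(\rho)=\min\Big\{\rho\theta,\frac{\sigma^2}{4\rho}\Big\}\quad(q=2),
\qquad
\kappa(\rho)=\rho\theta\,\frac{(\sigma^2-\rho^2)_+}{\sigma^2+\rho^2}\quad(q=\infty),
\end{equation}
and $t_+=\max\{t,0\}$. We prove that it is sufficient under an assumption weaker than (A): the evader does not start in the interior of the closed convex hull of the pursuers. We also prove that the threshold is best possible for all values of the parameters. For a geometric evader and $\rho<\sigma$ we have $\kappa(\rho)<(\sigma-\rho)\theta$, so the new condition is strictly weaker than \eqref{old}. As $\rho\to0$, it requires $\gamma$ to exceed a number tending to $0$, while the bound in \eqref{old} tends to $\sigma\theta$.

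Making each pursuer responsible for a half-space is an idea from \cite{ibr1}, and our integral pursuers use the strategy of \cite{ibr3,sal}. The new ingredient is the strategy of a geometric pursuer. It combines aiming at the evader's extrapolated final position with a correction along the line of sight, as in Petrosyan's parallel approach \cite{pet}.

Section 2 describes the game. Section 3 deals with a single pursuer. Section 4 contains the main theorem, the value below the threshold for finite teams with a common speed, the proof of sharpness, and examples.

\section{Formulation of the Problem}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\ell_2$, $e_1,e_2,\dots$ for its standard basis, and $B(x,r)$ for a closed ball. Put $L_p=L_p([0,\theta],\ell_2)$. Fix $\theta,\sigma>0$ and $2\le q\le\infty$, and let $m\in[1,2]$ be given by $1/m+1/q=1$. Let $K=I\cup J$ be a nonempty finite or countable set with $I\cap J=\emptyset$, and let $\rho_n>0$ for $n\in K$. The players move on $[0,\theta]$ according to
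\begin{equation}\label{game}
\begin{array}{llll}
(P_n):&\dot x_n=u_n(t),&x_n(0)=x_{n0},&n\in K,\\[1ex]
(E):&\dot y=v(t),&y(0)=y_0.&
\end{array}
\end{equation}
The payoff is $\inf_{n\in K}\|y(\theta)-x_n(\theta)\|$.

\begin{definition}[Admissible controls]
The admissible controls are those satisfying

(a) $\|u_i\|_{L_2}\le\rho_i$ for $i\in I$ (\emph{integral pursuers});

(b) $\|u_j\|_{L_\infty}\le\rho_j$ for $j\in J$ (\emph{geometric pursuers});

(c) $\|v\|_{L_q}\le\sigma$ for the evader.
\end{definition}

The game of \cite{sal} is the case $q=2$, and a geometric evader is the case $q=\infty$.

\begin{definition}[Admissible strategies]
(a) A \emph{strategy of $P_n$} is a map $U_n$ from admissible controls of $E$ to admissible controls of $P_n$ that is nonanticipating: if $v=v'$ a.e.\ on $[0,t]$, then $U_n(v)=U_n(v')$ a.e.\ on $[0,t]$.

(b) A \emph{strategy of $E$} consists of a partition $0=t_0<\dots<t_k=\theta$ and of rules that choose the control on $[t_i,t_{i+1})$ from the positions observed up to time $t_i$. The resulting control must always be admissible.
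\end{definition}

A feedback $U_n(t,x_n,y,v(t))$ as in \cite{sal}, with unique solutions on each interval $[0,t]$, defines a strategy in this sense. Our lower bounds therefore apply to such feedbacks.

\begin{definition}[Optimal strategies and value of the game]
For $U=(U_n)_{n\in K}$ let $\Gamma_1(U)$ be the supremum of the payoff over admissible $v$. For a strategy $V$ of $E$ let $\Gamma_2(V)$ be the infimum of the payoff over admissible controls of the pursuers. Put
\[
\Gamma^+=\inf_U\Gamma_1(U),\qquad\Gamma^-=\sup_V\Gamma_2(V).
\]
Strategies attaining these bounds are \emph{optimal}. If $\Gamma^-=\Gamma^+$, this number is the \emph{value} of the game.
\end{definition}

A pair $(U,V)$ generates a play step by step along the partition of $V$. Hence $\Gamma^-\le\Gamma^+$.

\section{An Auxiliary Game}

Put
\[
r_0=\sigma\theta^{1/m},\qquad a_i=\rho_i\sqrt\theta\quad(i\in I),\qquad a_j=\rho_j\theta\quad(j\in J).
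\]
By H\"older's inequality, the attainability domains of $E$ and $P_n$ at time $\theta$ are $B(y_0,r_0)$ and $B(x_{n0},a_n)$. Each of their points is reached by a constant control.

In this section there is one pursuer $P$, with position $x$, control $u$ and resource $\rho$. For $\bar y\in B(y_0,r_0)$ define $N(\bar y)\ge0$ by
\begin{equation}\label{N}
\begin{split}
N(\bar y)^2&=\|\bar y-x_0\|^2+r_0^2-\|\bar y-y_0\|^2\\
&=\|y_0-x_0\|^2+r_0^2+2(y_0-x_0,\bar y-y_0).
\end{split}
\end{equation}
Thus $N^2$ is affine and $N(\bar y)\ge\|\bar y-x_0\|$, with equality on the sphere $\|\bar y-y_0\|=r_0$.

We begin with an integral pursuer. The error term below does not depend on $\rho$ or $x_0$, which matters for infinite teams.

\begin{lemma}\label{int}
For each $l\ge0$ an integral pursuer has a strategy such that, for every admissible $v$ and every $\varepsilon\ge0$,
\[
N(y(\theta))\le\rho\sqrt\theta+l+\varepsilon
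\quad\Longrightarrow\quad
\|y(\theta)-x(\theta)\|\le l+2\varepsilon+2\sqrt{r_0\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $a=\rho\sqrt\theta$, $R=a+l$, $N=N(y(\theta))$ and $b(t)=v(t)+(y_0-x_0)/\theta$. Since $q\ge2$, we have $\theta\|v\|_{L_2}^2\le r_0^2$. Hence $\theta\|b\|_{L_2}^2\le N^2$ by \eqref{N}. Let $\tau$ be the largest time in $[0,\theta]$ with $\theta\int_0^\tau\|b\|^2dt\le R^2$. Put $u=(a/R)b$ on $[0,\tau]$ and $u=0$ afterwards. This rule is nonanticipating and admissible, and
\[
y(\theta)-x(\theta)=\frac lR\int_0^\tau b\,dt+\int_\tau^\theta b\,dt .
\]
The first term has norm at most $l$, so we may assume $\tau<\theta$. Put
\[
T^2=\theta\int_\tau^\theta\|b\|^2dt,\qquad\lambda=\sqrt{1-\tau/\theta},\qquad d=\|y_0-x_0\|.
\]
The second term has norm at most $\lambda T$. We have $T^2\le N^2-R^2\le2\varepsilon N\le2\varepsilon(d+r_0)$. The triangle inequality in $L_2([\tau,\theta],\ell_2)$ gives $\lambda d\le T+r_0$. Therefore $(\lambda T)^2\le2\varepsilon(\lambda T+2r_0)$, and so $\lambda T\le2\varepsilon+2\sqrt{r_0\varepsilon}$.
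\end{proof}

We turn to a geometric pursuer. For $0<\xi\le1$ let
\[
\psi(\xi)=\frac{1-(1-\xi)^{m/2}}{m\xi}=\frac12\int_0^1(1-\tau\xi)^{m/2-1}d\tau .
\]
This function is continuous and nondecreasing, and $1/2\le\psi\le\psi(1)=1/m$.

\begin{definition}[Threshold]
A geometric pursuer of speed $\rho$ is \emph{fast} if $r_0\le m\rho\theta$. In this case
\[
\kappa(\rho)=\max_{0\le s\le\theta}\big(\sigma s^{1/m}-\rho s\big).
\]
Otherwise it is \emph{slow}, and $\kappa(\rho)=R_0-\rho\theta$, where $R_0\in(0,r_0)$ is the unique root of
\[
R_0\,\psi(R_0^2/r_0^2)=\rho\theta .
\]
\end{definition}

For a fast pursuer, $\kappa(\rho)=0$ if $q=\infty$, while for $q<\infty$
\begin{equation}\label{star}
\kappa(\rho)=(m-1)\rho s_*,\qquad s_*=\Big(\frac{\sigma}{m\rho}\Big)^q\le\theta,
\end{equation}
the maximum being attained at $s_*$. For a slow pursuer, $m\rho\theta\le R_0\le2\rho\theta$. Thus always $0\le\kappa(\rho)\le\rho\theta$. Since $\psi\equiv1/2$ for $q=2$ and $\psi(\xi)=1/(1+\sqrt{1-\xi})$ for $q=\infty$, we obtain \eqref{two}.

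The threshold enters the construction through the following inequality.

\begin{lemma}\label{key}
Let $l\ge\kappa(\rho)$, $0<s\le\theta$, $a=\rho s$, $R=a+l$ and $0<r\le\sigma s^{1/m}$. Then
\begin{equation}\label{good}
a\le\big(R+\sqrt{R^2-G}\big)\,\psi(G/r^2)\qquad\text{for all }0<G\le\min\{R^2,r^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Call a triple $(a,R,r)$ of positive numbers \emph{good} if it satisfies \eqref{good}. A good triple stays good if it is multiplied by a positive number, or if $a$ or $r$ is decreased. It also stays good if $R$ is increased. Indeed, for the new values $G>R^2$ the right-hand side is at least $R\psi(R^2/r^2)$, which is at least $a$ by \eqref{good} with $G=R^2$. So we may take $l=\kappa(\rho)$ and $r=\sigma s^{1/m}$.

\emph{Slow pursuer.} Put $a_0=\rho\theta$. The triple $(a_0,R_0,r_0)$ is good if and only if
\[
F(G)=\frac{r_0^2}{m}\Big(1-\big(1-G/r_0^2\big)^{m/2}\Big)-a_0\Big(R_0-\sqrt{R_0^2-G}\Big)
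\]
is nonnegative on $[0,R_0^2]$. We have $F(0)=F(R_0^2)=0$. The derivative $F'(G)$ has the sign of
\[
R_0^2-G-a_0^2\big(1-G/r_0^2\big)^{2-m}.
\]
This function is convex and is negative at $G=R_0^2$. Hence $F$ first increases and then decreases, so $F\ge0$.

Now write $s=\tau\theta$ and $\lambda=\tau^{1/m}$. Then $a\le\lambda a_0$ and $r=\lambda r_0$. Since $a_0\le R_0/m$,
\[
R=R_0-(1-\tau)a_0\ge R_0\Big(1-\frac{1-\tau}m\Big)\ge\lambda R_0 .
\]
Therefore $(a,R,r)$ is good.

\emph{Fast pursuer.} If $q=2$, then $r^2=4al$. So $R^2-G\ge(a-l)^2$ and $R+\sqrt{R^2-G}\ge2a$, as required. If $q=\infty$, then $R=a\ge r$, and so $R+\sqrt{R^2-G}\ge a(1+\sqrt{1-G/r^2})$, as required.

Let $2<q<\infty$ and put $k=r/(ma)$. Then $k^q=s_*/s$, so after scaling
\[
a=1,\qquad r=mk,\qquad R=1+(m-1)k^q .
\]
Put $\beta=1-2/q=2/m-1\in(0,1)$, $X=(1-G/r^2)^{m/2}$, $Y=1-X$ and
\[
g=\frac1{\psi(G/r^2)}=\frac{m(1-X^{1+\beta})}{Y}.
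\]
It suffices to prove $(g-R)^2\le R^2-G$. Since $G/g=mk^2Y$, this means $g+mk^2Y\le2R$. By Young's inequality,
\[
mk^2Y\le2(m-1)k^q+m\beta Y^{1/\beta}.
\]
So it is enough to show $g+m\beta Y^{1/\beta}\le2=m(1+\beta)$, that is,
\begin{equation}\label{XY}
\beta Y^{1+1/\beta}-X^{1+\beta}\le\beta Y-X .
\end{equation}
Let $T=X+\beta Y$. Bernoulli's inequality gives
\[
X^{1-\beta}\le1-(1-\beta)Y=T,\qquad Y^{-1/\beta}\ge1+\frac{1/Y-1}{\beta}=\frac{T}{\beta Y}.
\]
Thus the left-hand side of \eqref{XY} is at most $(\beta^2Y^2-X^2)/T=\beta Y-X$.
\end{proof}

For $r,\xi\ge0$ put $H(r,\xi)=(r^2-r^{2-m}\xi^m)/m$, with $r^0=1$. If $G=r^2-\xi^2>0$, then $H(r,\xi)=G\psi(G/r^2)$. So \eqref{good} says that, for $\xi,\zeta\ge0$,
\begin{equation}\label{good2}
r^2-\xi^2=R^2-\zeta^2>0\quad\Longrightarrow\quad a(R-\zeta)\le H(r,\xi).
\end{equation}

\begin{lemma}\label{geo}
A geometric pursuer of speed $\rho$ has a strategy such that, for every admissible $v$,
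\[
\|y(\theta)-x(\theta)\|\le\max\big\{\kappa(\rho),\,N(y(\theta))-\rho\theta\big\}.
\]
\end{lemma}

\begin{proof}
We first prove the estimate with an arbitrary $l>\kappa(\rho)$ in place of $\kappa(\rho)$. At time $t$ write $s=\theta-t$, $a=\rho s$ and $R=a+l$. The evader's remaining reach is
\begin{equation}\label{reach}
r=s^{1/m}\Big(\sigma^q-\int_0^t\|v\|^q\Big)^{1/q}\quad(q<\infty),\qquad r=\sigma s\quad(q=\infty).
\end{equation}
By H\"older's inequality, $\|y(\theta)-y(t)\|\le r\le\sigma s^{1/m}$. The function $r^2$ is absolutely continuous, since it is continuous, monotone, and locally absolutely continuous where it is positive. Define
\[
\Omega=\tfrac2q\,r^{2-q}\|sv\|^q+\big(1-\tfrac2q\big)r^2\qquad\text{if }q<\infty\text{ and }r>0,
\]
and $\Omega=r^2$ otherwise. For almost every $t$,
\begin{gather}
s\,(r^2)'=-r^2-\Omega,\qquad\|sv\|^2\le\Omega,\label{om1}\\
2(w,sv)-r^2-\Omega\le-2H(r,\|w\|)\qquad\text{for all }w\in\ell_2.\label{om2}
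\end{gather}
For $q<\infty$ and $r>0$, the identity follows by differentiation, and both inequalities are Young's inequality. For $q=\infty$ use $\|sv\|\le r$. On the set where $r=0$ we have $v=0$ a.e.

For $z\in\ell_2$, which will be $y-x$, put
\[
A=z+sv,\qquad D=\|z\|^2+R^2-r^2,\qquad Q=2aR-R^2-\|z\|^2-2(z,sv)-\Omega .
\]
From \eqref{om1}, and from \eqref{om2} with $w=-z$, we get
\begin{align}
Q&\le2aR-R^2-\|A\|^2=a^2-l^2-\|A\|^2,\label{Q1}\\
Q&\le2aR-D-2H(r,\|z\|).\label{Q2}
\end{align}

\emph{Step 1: the strategy.} We claim that there is a constant $\eta>0$ such that $Q\ge0$ implies $D\ge\eta$. Regard $D$ and the right-hand side $f$ of \eqref{Q2} as continuous functions of $(s,r,\|z\|)$, where $0\le s\le\theta$ and $0\le r\le\sigma s^{1/m}$.

Suppose $D\le0$. Then $G=r^2-\|z\|^2\ge R^2>0$, and in particular $s>0$. Since $2\psi\ge1$,
\[
D+2H(r,\|z\|)=R^2-G+2G\psi(G/r^2)\ge2R^2\psi(R^2/r^2).
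\]
Let $R_1=a+\kappa(\rho)<R$. Lemma \ref{key} gives $a\le R_1\psi(R_1^2/r^2)<R\psi(R^2/r^2)$, so $f<0$. Hence $D$ is positive on the compact set $\{f\ge0,\ D\le1\}$, and the claim follows.

Let $\pi_a$ be the metric projection onto $B(0,a)$. We define the pursuer's control by
\begin{equation}\label{strat}
su=\pi_a(A)+\mu z,\qquad\mu=\frac{Q_+}{\max\{D,\eta\}},\qquad z=y-x .
\end{equation}
By the claim, $\mu D=Q_+$. By \eqref{Q1}, $\mu=0$ when $\|A\|\ge a$.

\emph{Step 2: admissibility.} We show that $\|su\|\le a$ for every $z$. This is clear if $\mu z=0$. Otherwise $Q>0$, $D>0$, $\|A\|<a$ and $z\ne0$. Put $e=z/\|z\|$ and write $A=be+\nu$ with $\nu\perp e$. Let
\[
c=\sqrt{a^2-\|\nu\|^2}>|b|,\qquad\alpha=\frac{D}{2\|z\|}>0 .
\]
Then $su=\big(b+Q/(2\alpha)\big)e+\nu$, so it suffices to prove
\begin{equation}\label{adm}
Q\le2\alpha(c-b).
\end{equation}
If $\alpha\ge c$, then \eqref{Q1} gives $Q\le c^2-b^2\le2\alpha(c-b)$.

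If $\alpha<c$, put $Z=\alpha e+(\alpha/c)\nu$, $w=Z-z$ and $\zeta=\|Z\|=\alpha a/c$. Then $\zeta<R$, and
\[
2(Z,z)=D,\qquad r^2-\|w\|^2=R^2-\zeta^2,\qquad(Z,A)=a\zeta-\alpha(c-b).
\]
Since $(w,sv)=(Z,A)-(Z,z)-(z,sv)$, it follows that
\[
Q-2\alpha(c-b)=2a(R-\zeta)+2(w,sv)-r^2-\Omega\le2a(R-\zeta)-2H(r,\|w\|)\le0,
\]
by \eqref{om2} and \eqref{good2}. This proves \eqref{adm}.

The quantity $Q+\|A\|^2$ does not depend on $z$ and is at most $a^2$. So $Q_+$ is bounded by $a^2$ and is $2a$-Lipschitz in $z$. Thus the control \eqref{strat} is Lipschitz in $z$ on bounded sets, uniformly on compact subintervals of $[0,\theta)$. Since also $\|u\|\le\rho$, the equation $\dot z=v-u$ has a unique solution on each such interval, and the solution extends to $[0,\theta]$. As $r(t)$ depends only on the past of $v$, we have obtained a strategy.

\emph{Step 3: the final distance.} Fix $v$, and now put
\[
Z=y(\theta)-x(t),\qquad w=y(\theta)-y(t),\qquad W=\big(\|Z\|^2+r^2-\|w\|^2\big)^{1/2}.
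\]
These quantities serve only for the estimate and are not used by the pursuer. We have $W\ge\|Z\|$, $W(0)=N(y(\theta))$ and $W(\theta)=\|y(\theta)-x(\theta)\|$. From $w=Z-z$ we get $2(Z,z)=W^2-R^2+D$. Together with \eqref{om1}, this gives
\begin{equation}\label{dW}
\begin{split}
s\,(W^2)'&=-2(Z,su)+2(w,sv)-r^2-\Omega\\
&=2(Z,A-su)-W^2+Q+R^2-2aR .
\end{split}
\end{equation}
Consider a time at which $W>R$. If $\|A\|\ge a$, then $\|A-su\|=\|A\|-a$. By \eqref{Q1} and \eqref{dW},
\[
s\,(W^2)'\le2W(\|A\|-a)-W^2-\|A\|^2\le-2aW .
\]
If $\|A\|<a$, then $2(Z,A-su)=-\mu(W^2-R^2+D)\le-Q_+$. Since $W+R\ge2a$,
\[
s\,(W^2)'\le-(W-R)(W+R)-2aR\le-2aW .
\]
In both cases $W'\le-\rho=R'$. Hence $W-R$ is nonincreasing on every interval on which it is positive. Consequently
\[
\|y(\theta)-x(\theta)\|\le\max\{l,\,N(y(\theta))-\rho\theta\}.
\]

\emph{Step 4: the level $l=\kappa(\rho)$.} Let $U^k$ be the strategy for $l=\kappa(\rho)+1/k$. The admissible controls of $P$ form a weakly compact subset of $L_2$. Fix a free ultrafilter on the positive integers, and let $U(v)$ be the weak limit of $U^k(v)$ along it. Restriction to $[0,t]$ is weakly continuous, so $U$ is nonanticipating. The final distance is a weakly lower semicontinuous function of $u$, so $U$ satisfies the required estimate.
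\end{proof}

\begin{remark}\label{expl}
For $q=2$ no limit is needed, and there is a feedback in $(t,x,y,v(t))$ alone. With $\kappa=\kappa(\rho)$ take
\[
su=\pi_a(A)+\mu z,\qquad\mu=\frac{(a^2-\kappa^2-\|A\|^2)_+}{\|z\|^2+(a-\kappa)^2},
\]
where $\mu=0$ for $a\le\kappa$. The numerator is $Q_+$ for $l=\kappa$. If $Q>0$, then $a>\kappa$, so $\kappa=\sigma^2/(4\rho)$ and $D\ge\|z\|^2+(a-\kappa)^2$. Hence $\mu D\ge Q_+$, which is all that Step 3 needs. For $Q>0$ we also have
\[
\mu\|z\|\le\frac{Q}{2(a-\kappa)}=a-\|A\|-\frac{(a-\kappa-\|A\|)^2}{2(a-\kappa)},
\]
so $\|u\|\le\rho$. The equation is uniquely solvable, first while $a>\kappa$ and then while $a\le\kappa$, as in Step 2.
\end{remark}

\section{Main Result}

We return to the game \eqref{game}. The condition on the initial positions used in \cite{ibr1,sal} is the following.

\medskip
\textbf{Assumption (A).} \textit{There is a unit vector $p$ with $(x_{n0}-y_0,p)\le0$ for all $n\in K$.}
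\medskip

We shall need only a weaker one.

\medskip
\textbf{Assumption (B).} \textit{For every $\delta>0$ there is a unit vector $p$ with $(x_{n0}-y_0,p)\le\delta$ for all $n\in K$.}
\medskip

By the separation theorem, (B) means that $y_0$ is not an interior point of the closed convex hull of $\{x_{n0}\}$. In particular, it holds for every $y_0$ when $\{x_{n0}\}$ is relatively compact.

Put $\kappa_i=0$ for $i\in I$ and $\kappa_j=\kappa(\rho_j)$ for $j\in J$. With $G_n(l)=B(x_{n0},a_n+l)$, define
\begin{align*}
\gamma&=\inf\Big\{l\ge0: B(y_0,r_0)\subset\bigcup_{n\in K}G_n(l)\Big\},\\
\gamma^*&=\inf\Big\{l\ge0: B(y_0,r_0)\subset\bigcup_{n:\ \kappa_n\le l}G_n(l)\Big\}.
\end{align*}
Both numbers are finite, and $\gamma\le\gamma^*\le\max\{\gamma,\sup_n\kappa_n\}$.

\begin{theorem}\label{main}
Let $2\le q\le\infty$ and suppose that {\rm (B)} holds. Then
\[
\gamma\le\Gamma^-\le\Gamma^+\le\gamma^* .
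\]
If $\gamma^*=\gamma$, and in particular if
\begin{equation}\label{new}
\kappa(\rho_j)\le\gamma\qquad\text{for all }j\in J,
\end{equation}
then the game \eqref{game} has the value $\gamma$ and the pursuers have optimal strategies. If in addition {\rm (A)} holds, the evader has an optimal constant control.
\end{theorem}

For $q=2$, formula \eqref{two} gives $\kappa(\rho)\le\sigma\sqrt\theta/2$. So \eqref{new} holds for arbitrary speeds as soon as $\gamma\ge\sigma\sqrt\theta/2$.

The proof uses an approximate form of Ibragimov's covering lemma \cite{ibr1}. Let $N_n$ be the function \eqref{N} with $x_0=x_{n0}$.

\begin{lemma}\label{slide}
Suppose that {\rm (B)} holds. For every $\bar y\in B(y_0,r_0)$ and $\varepsilon>0$ there is $\hat y\in B(y_0,r_0)$ such that
\[
N_n(\bar y)\le\|\hat y-x_{n0}\|+\varepsilon\qquad\text{for all }n\in K .
\]
Under {\rm (A)} one may take $\varepsilon=0$.
\end{lemma}

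\begin{proof}
Take $p$ from (B) with $\delta=\varepsilon^2/(4r_0)$, or from (A) if $\varepsilon=0$. Choose $\lambda\in[0,2r_0]$ such that $\hat y=\bar y+\lambda p$ satisfies $\|\hat y-y_0\|=r_0$. By \eqref{N},
\[
N_n(\bar y)^2=N_n(\hat y)^2+2\lambda(x_{n0}-y_0,p)\le\|\hat y-x_{n0}\|^2+\varepsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let the integral pursuers use Lemma \ref{int} with $l=\gamma^*$, and let the geometric pursuers use Lemma \ref{geo}. Fix an admissible $v$ and $\varepsilon>0$. Apply Lemma \ref{slide} to $\bar y=y(\theta)$. By the definition of $\gamma^*$, there is $n$ with $\kappa_n\le\gamma^*+\varepsilon$ and $\hat y\in G_n(\gamma^*+\varepsilon)$. Hence
\[
N_n(y(\theta))\le a_n+\gamma^*+2\varepsilon .
\]
Whether $n\in I$ or $n\in J$, the two lemmas give
\[
\|y(\theta)-x_n(\theta)\|\le\gamma^*+4\varepsilon+2\sqrt{2r_0\varepsilon}.
\]
The strategies do not depend on $\varepsilon$. Therefore they guarantee a payoff of at most $\gamma^*$.

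For the lower bound we may assume $\gamma>0$. If $0\le l<\gamma$, some point of $B(y_0,r_0)$ lies outside every $G_n(l)$. Moving to it with constant velocity, the evader secures the payoff $l$. Thus $\Gamma^-\ge\gamma$.

It remains to prove the last assertion, again for $\gamma>0$. The sets
\[
C_l=\{\bar y\in B(y_0,r_0):N_n(\bar y)^2\ge(a_n+l)^2\text{ for all }n\in K\},\qquad0\le l<\gamma,
\]
are nonempty, because $N_n(\bar y)\ge\|\bar y-x_{n0}\|$. They are nested, bounded, closed and convex, so they have a common point by weak compactness. Under (A), Lemma \ref{slide} turns this point into $\hat y\in B(y_0,r_0)$ with $\|\hat y-x_{n0}\|\ge a_n+\gamma$ for all $n$. The constant control leading to $\hat y$ secures $\gamma$.
\end{proof}

For finite teams with a common speed we can also solve the game when \eqref{new} fails.

\begin{theorem}\label{equal}
Let $K$ be finite, $J\ne\emptyset$, and $\rho_j=\rho$ for all $j\in J$. Suppose either that $I=\emptyset$, or that $q=2$ and $\rho_i\le\sigma/2$ for all $i\in I$. Then, for all initial positions, the value of the game is
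\[
\max\{\gamma,\kappa(\rho)\},
\]
and both sides have optimal strategies.
\end{theorem}

\begin{proof}
Some unit vector $p$ is orthogonal to all $x_{n0}-y_0$, so (A) holds. By the proof of Theorem \ref{main}, the pursuers can guarantee $\max\{\gamma,\kappa(\rho)\}$ and the evader can guarantee $\gamma$. It remains to show that the evader can guarantee $\kappa(\rho)$ when $\kappa(\rho)>\gamma$.

The point $y_0+r_0p$ shows that $\gamma\ge r_0-\max_na_n$. Suppose the geometric pursuers are slow. Then $r_0-\rho\theta>\kappa(\rho)$. If $I\ne\emptyset$, also $r_0-a_i\ge r_0/2\ge\kappa(\rho)$. So $\gamma\ge\kappa(\rho)$ in this case.

Hence we may assume that they are fast and that $q<\infty$. Let $s_*$ be as in \eqref{star}. The evader rests until time $\theta-s_*$. It then chooses a unit vector $p'$ orthogonal to all $x_n(\theta-s_*)-y_0$ and uses the admissible control $v=\sigma s_*^{-1/q}p'$. It covers the distance $\sigma s_*^{1/m}$. Meanwhile each pursuer covers at most $\rho s_*$; for $i\in I$ this follows from $\rho_i\sqrt{s_*}\le\sigma^2/(4\rho)=\rho s_*$. Therefore
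\[
(y(\theta)-x_n(\theta),p')\ge\sigma s_*^{1/m}-\rho s_*=\kappa(\rho)\qquad\text{for all }n\in K.\qedhere
\]
\end{proof}

Next we show that $\kappa(\rho)$ in \eqref{new} cannot be replaced by any smaller nonnegative number.

\begin{theorem}\label{sharp}
Let $2\le q\le\infty$, $\theta,\sigma,\rho>0$ and $0\le l<\kappa(\rho)$. There is a game satisfying {\rm (A)}, with one geometric pursuer of speed $\rho$ and at most one integral pursuer, in which $\gamma=l$ and $\Gamma^->\gamma$.
\end{theorem}

\begin{proof}
Put $y_0=0$, $a=\rho\theta$ and $R=a+l$. If $R\ge r_0$, place the geometric pursuer alone at distance $R-r_0$ from $y_0$. Then $\gamma=l$, and by Theorem \ref{equal} the value is $\kappa(\rho)>l$.

Let $R<r_0$ and $d=\sqrt{r_0^2-R^2}$. We have $R\psi(R^2/r_0^2)<a$. For a slow pursuer this holds because $R<R_0$, and for a fast one because $R/m<r_0/m\le a$. Equivalently,
\begin{equation}\label{fail}
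H(r_0,d)<aR .
\end{equation}
Place the geometric pursuer $P_1$ at $de_1$. Place an integral pursuer $P_2$ at $-Le_1$, where $L>0$, and choose its resource so that
\[
a_2+l=\sqrt{(L+d)^2+R^2}.
\]
For $\bar y\in B(0,r_0)$, expanding the squares shows that $\bar y\in G_1(l)$ if $(\bar y,e_1)\ge d$, and $\bar y\in G_2(l)$ if $(\bar y,e_1)\le d$. The point $de_1+Re_2$ of $B(0,r_0)$ lies on the boundary of both balls. Hence $\gamma=l$ for every $L$. Assumption (A) holds with $p=e_2$.

On a short interval $[0,h]$ the evader moves with velocity $ce_1$, where $c=r_0^{2-m}d^{m-1}/\theta$. For $q=\infty$ this is $c=\sigma$. Let $r(h)$ be its remaining reach \eqref{reach}, and put
\[
\varphi(h)=r(h)^2-(d-ch)^2-(R-\rho h)^2 .
\]
Then $\varphi(0)=0$. By the choice of $c$, equality holds in \eqref{om2} at $t=0$ for $w=de_1$. So \eqref{om1} and \eqref{fail} give
\[
\theta\varphi'(0)=2aR-2H(r_0,d)>0 .
\]
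Fix a small $h\in(0,\theta)$ with $\varphi(h)>0$, and then $\varepsilon>0$ with
\[
(d+2\varepsilon-ch)^2+(R-\rho h+\varepsilon)^2\le r(h)^2 .
\]
At time $h$ the evader chooses $\omega\in\{-1,1\}$ with $\omega(x_1(h),e_2)\le0$. It then moves with constant velocity to
\[
y(\theta)=(d+2\varepsilon)e_1+\omega(R-\rho h+\varepsilon)e_2,
\]
which is within its reach. Comparing second coordinates, we get
\[
\|y(\theta)-x_1(\theta)\|\ge R-\rho h+\varepsilon-\rho(\theta-h)=l+\varepsilon .
\]
Finally, take $L$ so large that $a_2+l\le L+d+\varepsilon$. Comparing first coordinates, we get
\[
\|y(\theta)-x_2(\theta)\|\ge L+d+2\varepsilon-a_2\ge l+\varepsilon .
\]
Thus $\Gamma^-\ge l+\varepsilon$.
\end{proof}

We close with examples. The first two compare \eqref{old} with \eqref{new}, and the last two concern Assumption (B).

\begin{example}\label{ex1}
Let $q=2$, $\theta=4$, $\sigma=1$ and $y_0=0$. Take one geometric pursuer of speed $1$ at $e_1$. Then $B(0,2)\subset B(e_1,4)$, so $\gamma=0$, and both (A) and \eqref{old} hold. By Theorem \ref{equal} the value is $1/4$. The evader attains it by resting until $t=15/4$ and then running at speed $2$.

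To obtain an infinite team, add pursuers of either kind with $\rho_n=1$ at $(10+n)e_1$, $n\ge2$. They never come within distance $1$ of the evader, so the value is still $1/4$, while $\gamma=0$. This contradicts \cite[Theorem 4.1]{sal}.
\end{example}

\begin{example}
Let $q\in[2,\infty]$, $\theta=\sigma=1$ and $\rho=1/10$. Arrange two pursuers as in the proof of Theorem \ref{sharp}, with $l=1/10$ and any $L>0$. Then $\gamma=1/10\ge\kappa(\rho)$, so the value is $1/10$. Condition \eqref{old} would require $\gamma\ge9/10$.
\end{example}

\begin{example}
This is a symmetrized version of the example in \cite{sal}. Let $q=2$, $\theta=9$, $\sigma=2$ and $y_0=0$. Put integral pursuers with $\rho_i=2$ at all points $\pm3e_k$, and geometric pursuers with $\rho_j=1$ at all points $\pm8e_k$. Assumption (A) fails, but (B) holds with the vectors $p_k=(e_1+\dots+e_k)/\sqrt k$.

Every point of $B(0,6)$ is within $\sqrt{45}$ of $3e_1$ or $-3e_1$, so $\gamma^*\le\sqrt{45}-6$. The squared distance from $6p_k$ to each integral pursuer is at least $45-36/\sqrt k$, and to each geometric pursuer at least $100-96/\sqrt k$. So $\gamma\ge\min\{\sqrt{45}-6,\,1\}$. By Theorem \ref{main} the value is $\sqrt{45}-6$.
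\end{example}

\begin{example}
Assumption (B) cannot be dropped, even if $J=\emptyset$. Let $q=2$, $\theta=\sigma=1$ and $y_0=x_{10}=0$, with $\rho_1=1/2$. Let the other pursuers have $\rho_n=1/10$ and form a dense subset of $\{x:\|x\|\ge1/2\}$. Then $\gamma=0$. The evader rests until $t=15/16$ and then runs at speed $4$ orthogonally to $x_1(15/16)$. It ends at distance at least $1/4-1/8$ from $P_1$ and at least $1/2-1/10-1/4$ from the others. Hence $\Gamma^-\ge1/8$.
\end{example}

\medskip
\noindent{\bf Conclusion.}
For an evader with an $L_q$ constraint, $2\le q\le\infty$, and under Assumption (B), we determined the exact threshold for $\gamma$ from which a geometric pursuer of given speed can belong to any team without spoiling the value formula. For the finite teams of Theorem \ref{equal} we also found the value below the threshold. For other teams with $\gamma<\gamma^*$, Theorem \ref{main} gives only two-sided bounds. The exact value for those teams, and the case $q<2$, are not settled here.

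\end{document}
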